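# Vote Delegation and Uncertain Misbehavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study costly voting between well-behaving agents, who either vote at cost $c$ or delegate, and misbehaving voters, who always vote for a bad alternative. Gersbach, Mamageishvili and Schneider showed that uniformly random delegation breaks down once a known number of misbehaving voters is of order $1/c^2$. We let this number follow any commonly known prior on $\{0,\dots,f\}$. We judge a rule by its best symmetric equilibrium under the worst prior, in a sufficiently large electorate, and obtain three results. First, conventional voting and uniform delegation now break down at $f\approx 1/c$. Second, another delegation rule fails with probability at most $20c\sqrt f$, and thus withstands order $1/c^2$ misbehaving voters. If $m$ agents vote, it gives one of them, drawn at random, as many delegated votes as the distance from $m+1$ to the nearest power of two. For $f\ge 32\ln(2/c)$, no rule that is blind to identities and ballots does better by more than a constant factor. Third, if no voter may hold more than $\kappa$ votes, where $c^{-1/2}\le\kappa\le c^{-2}$, the best breakdown point of a blind rule is $(\kappa/c)^{2/3}$, up to a logarithmic factor.

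## 1 Introduction

We ask how large a hostile minority an electorate can withstand when voting is costly and the size of that minority is uncertain. The question arises in blockchain governance, where participants are pseudonymous and attackers cannot be counted in advance. It also arises in a liquid democracy whose citizens cannot tell which proxies share their views.

Gersbach, Mamageishvili and Schneider (2021a), henceforth GMS, provide a model for both settings. Well-behaving agents vote at cost $c$ or delegate, and each delegated vote goes to a uniformly random voter. A known number $f$ of misbehaving agents always vote. GMS show that the well-behaving agents lose once $f$ exceeds a threshold of order $1/c^2$, provided the electorate has size at least of order $f^2$. The threshold for conventional voting has the same order. GMS remark that their comparison should survive uncertainty about $f$ if beliefs are highly concentrated. They leave caps on delegation for future work.

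We show that under arbitrary beliefs their threshold drops to $1/c$, and that a well-designed delegation rule then beats conventional voting by an unbounded factor.

*Set-up and Results*

The number of misbehaving voters is drawn from a prior on $\{0,\dots,f\}$. The agents know this prior, but the rule cannot depend on it. We consider all *blind* rules, which allocate delegated votes using only the numbers of voters and delegators. The *risk* of a rule is the probability of the bad outcome in its best symmetric equilibrium, under the worst prior. For large electorates, the risk stays small up to the following orders of $f$.

| Rule | Order of $f$ that it withstands |
|---|---|
| Conventional voting or uniform delegation | $1/c$ |
| Best blind rule with a constant cap | $1/c$ |
| Best blind rule with cap $\kappa\in[c^{-1/2},c^{-2}]$ | $(\kappa/c)^{2/3}$, up to a factor $\ln(2/c)$ |
| Bracket delegation, which has optimal order among blind rules | $1/c^2$ |

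The reason for the gap is simple. Under majority voting, a ballot matters only if well-behaving turnout almost exactly matches the number of opponents. When that number is spread over $f$ values, this has probability at most about $1/f$. Bracket delegation uses delegated votes to make certain *fixed* ballot counts decisive. Turnout can aim at such a count and hit it with probability of order $1/\sqrt f$.

*Applications*

Concentration of delegated votes is usually regarded as a danger, and caps as the remedy. In our model, concentration is what sustains participation. A blind rule that withstands order $1/c^2$ misbehaving voters must sometimes give order $1/c^2$ votes to a single voter.

A variant of our rule also copes with constant-factor uncertainty about the number of well-behaving agents. On the other hand, we need the assumption of GMS that misbehaving voters never vote for the good alternative. Section 5.2 proves both statements.

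Section 2 reviews earlier work and Section 3 sets up the game. Section 4 contains the construction and the lower bounds. Section 5 treats conventional voting and the scope of the comparison, and Section 6 closes with open questions. All proofs are collected in Appendix A.

## 2 Related Literature

The closest work is GMS, who build on costly voting (Palfrey and Rosenthal, 1983) and Poisson games (Myerson, 1998). The threshold of order $1/c^2$ for conventional voting against a known handicap is due to Gersbach, Mamageishvili and Tejada (2021).

Good and Mayer (1975) and Chamberlain and Rothschild (1981) found that aggregate uncertainty lowers the probability of a tie among $m$ voters from order $1/\sqrt m$ to order $1/m$. The breakdown of conventional voting in Proposition 1 is an instance of their effect. Our contribution is to show that delegation can undo this effect, and to determine how much concentration that takes. Krishna and Morgan (2015) study majority and supermajority rules with costly voting and dispersed electorate sizes. Al-Najjar and Smorodinsky (2000) prove square-root bounds on influence in general mechanisms, and part (i) of our Theorem 2 is a bound of this kind.

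Fixed targets are known to create incentives to participate in threshold public goods (Palfrey and Rosenthal, 1984) and under quorum rules (Herrera and Mattozzi, 2010). Damiano, Li and Suen (2011) use recounts to create additional pivotal events. We obtain targets at all scales from weighted majority voting, with weights that do not depend on how anyone votes.

With exogenous turnout, Gersbach, Mamageishvili and Schneider (2021b) show that free and capped delegation favor the ex-ante minority, and that equal weights are best for the majority. Gersbach, Schneider and Shahkar (2024) extend the analysis to unequal stakes. Kahng, Mackenzie and Procaccia (2018) and Gölz et al. (2018) study the harm done by concentrated weight and ways to limit it. Our conclusion about concentration differs because turnout responds to the rule.

## 3 Model

There is a good and a bad alternative. The number $N$ of well-behaving agents is Poisson with mean $n$. Each receives utility $1$ if the good alternative wins and $0$ otherwise. As in GMS, each either votes for it at cost $c\in(0,1]$ or delegates at no cost. Thus, every vote that its owner does not cast enters a common pool.

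The number $F$ of misbehaving voters is independent of $N$ and has a commonly known prior on $\{0,\dots,f\}$, where $f\ge1$. They all vote for the bad alternative. GMS study the case $F=f$.

We describe a symmetric strategy by the expected well-behaving turnout $\lambda\in[0,n]$. The numbers $V$ of well-behaving voters and $D$ of delegators are then independent Poisson variables with means $\lambda$ and $n-\lambda$. Each agent holds these same beliefs about the other agents (Myerson, 1998). The total number of voters is $m=V+F$.

A *blind rule* specifies, for every $m\ge1$ and $D\ge0$, a lottery over integer vectors $(w_1,\dots,w_m)$ with
$$w_i\ge 1,\qquad \sum_i w_i\le m+D.$$
These weights are handed to the voters in uniformly random order, and unassigned votes lapse. If the good and the bad alternative receive $y$ and $z$ votes, the good one wins with probability $g(y,z)$. This equals $1$, $\frac12$ or $0$ for $y>z$, $y=z$ or $y<z$, respectively.

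*Conventional voting* is the rule with all $w_i=1$, under which delegating means abstaining. *Uniform delegation*, the rule of GMS, sends each delegated vote to an independent, uniformly chosen voter. A rule has *cap* $\kappa\in\mathbb N$ if $w_i\le\kappa$ always holds.

Let $W(v,x,d)$ be the probability of the good outcome with $v$ good ballots, $x$ bad ballots and $d$ delegators, and put $W(0,0,d)=\frac12$. The gain from voting and the failure probability are
$$\xi(\lambda)=\mathbb E\big[W(V+1,F,D)-W(V,F,D+1)\big],\qquad L(\lambda)=1-\mathbb E\,W(V,F,D).$$
Turnout $\lambda$ is an *equilibrium* if $\xi(\lambda)\ge c$ whenever $\lambda>0$, and $\xi(\lambda)\le c$ whenever $\lambda<n$. Equilibria exist because $\xi$ is continuous. The *risk* of a rule is
$$R=\sup_{\text{priors}}\ \min_{\text{equilibria }\lambda}L(\lambda).$$
A prior *shuts down* a rule if $\lambda=0$ is the only equilibrium and $L(0)=1$.

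Like GMS, we ask whether a good equilibrium exists. One cannot ask that all equilibria be good. If $F\ge 2/c$ surely, then $\lambda=0$ is an equilibrium of every blind rule, by inequality (4) in the Appendix.

## 4 Vote Delegation

### 4.1 Main Result

Take integers $1=M_0<M_1<M_2<\cdots$ with $M_{k+1}\le 2M_k$, which we call *boundaries*. They divide the ballot counts into the *brackets* $\{0\}$ and $[M_k,M_{k+1})$, $k\ge 0$. Define
$$b(m)=\#\{v\in\{0,\dots,m\}: v\text{ and }m-v\text{ lie in the same bracket}\}.$$
The associated rule gives $\min\{b(m),D\}$ delegated votes to one random voter and lets the others lapse.

*Bracket delegation* is the case $M_k=2^k$. Counting pairs shows that $b(m)$ is then the distance from $m+1$ to the nearest power of two. The rule does not depend on $c$, $f$, $n$ or the prior.

**Theorem 1.** *Let $n\ge 6f+4\ln(200/c)$.*

*(i) Bracket delegation has risk $R\le 20c\sqrt f$.*

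*(ii) For every $\kappa\ge2$, there is a blind rule with cap $\kappa$, depending only on $\kappa$, whose risk satisfies $R\le 20c\sqrt f+24c f^{3/2}/\kappa$.*

**Proof.** Given in Appendix A. ∎

Although the rule never looks at a ballot, it has the following effect when the pool is large enough. If the two ballot counts lie in different brackets, the larger one wins. If they share a bracket, the randomly chosen voter decides.

For example, let the number of misbehaving voters be anywhere between $32$ and $63$. With $63$ ballots, the good alternative wins with probability at most $2/3$. With $64$ ballots, it wins for sure. So the 64th ballot is valuable whatever the exact number of opponents. In general, a bracket with enough prior mass sustains an equilibrium in which expected turnout reaches its upper boundary. A bracket near $M$ that does not has mass $O(c\sqrt M)$, and these masses sum to $O(c\sqrt f)$.

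Votes need not lapse in a large electorate. One can give every voter $\lfloor (m+D)/(m+b(m))\rfloor$ votes and give all remaining votes to the chosen voter. By Lemma 1 in the Appendix, the winner is unchanged whenever $m+D\ge(m+b(m))^2$.

### 4.2 Lower Bounds and Caps

A rule has *concentration at most $\tau$* if, for all $m$ and $D$,
$$\mathbb E\Big[\sum_i w_i^2\Big/\Big(\sum_i w_i\Big)^2\Big]\le\frac{\tau}{m}.$$
Conventional voting satisfies this with $\tau=1$, and a rule with cap $\kappa$ with $\tau=\kappa$. Uniform delegation satisfies it with $\tau=5/4$, because $\mathbb E\sum_i w_i^2\le (m+D)^2/m+D$.

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. Let $f\ge32\ln(2/c)$ and $n\ge f^2$. Consider a blind rule and any of the following quantities:*

*(i) $\Lambda=\sqrt f$;*

*(ii) $\Lambda=f/\sqrt\tau$, if the rule has concentration at most $\tau$;*

*(iii) $\Lambda=\min\{f,\ f^{3/2}/\kappa\}/\ln f$, if the rule has cap $\kappa$.*

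*Then $R\ge\frac12\min\{1,ac\Lambda\}$. If $ac\Lambda\ge1$, the rule is shut down by a prior that depends only on $f$.*

**Proof.** Given in Appendix A. ∎

Part (i) shows that bracket delegation is optimal up to a constant factor, even among rules tailored to $c$, $f$ and $n$. Part (ii) shows that uniform delegation, and any rule with a constant cap, can be shut down at $f=O(1/c)$. It also shows that a cap must exceed $(acf)^2$ to avoid a shutdown. Part (iii) nearly matches Theorem 1(ii), which gives the trade-off between caps and resilience.

**Corollary 1.** *Let $n\ge\max\{f^2,\ 6f+4\ln(200/c)\}$ and*
$$f_\kappa=\max\big\{c^{-1},\ \min\{(\kappa/c)^{2/3},\ c^{-2}\}\big\}.$$
*If $f\le\varepsilon f_\kappa$ with $\varepsilon\le1$, some blind rule with cap $\kappa$ has risk at most $44\sqrt\varepsilon$. If $f\ge C f_\kappa\ln(2/c)$, where $C$ is an absolute constant, a single prior shuts down every blind rule with cap $\kappa$.*

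**Proof.** Given in Appendix A. ∎

## 5 Comparison with Conventional Voting

### 5.1 Conventional Voting

For the two rules that GMS compare, we can also identify the leading constant.

**Proposition 1.** *(i) If $f>1/c$, the uniform prior on $\{1,\dots,f\}$ shuts down conventional voting for every $n$, and uniform delegation for all sufficiently large $n$.*

*(ii) If $n\ge6f+4\ln(200/c)$, conventional voting has risk at most $c\,(f+1+e\sqrt{f+1})$. For fixed $c$ and $f$, uniform delegation satisfies the same bound up to a term that vanishes as $n\to\infty$.*

**Proof.** Given in Appendix A. ∎

Hence, in large electorates, the smallest $f$ at which either rule can be shut down is $(1+o(1))/c$ as $c\to0$.

### 5.2 Comparisons

Take $c=10^{-5}$, $f=110{,}000$, $n=700{,}000$ and the uniform prior on $\{1,\dots,f\}$. Under conventional voting, no well-behaving agent votes and the bad alternative wins for sure. Under bracket delegation, there is an equilibrium in which the good alternative wins with probability above $0.93$.

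The advantage does not depend on the Poisson assumption. Since the rule counts the delegators, it learns the population size $T=m+D$ and can rescale its brackets. *Scaled bracket delegation* uses the boundaries $\{\lceil 2^{-k}T\rceil:k\in\mathbb Z\}$. In the next result, each well-behaving agent votes with a common probability. As usual under population uncertainty, an agent weights each state in proportion to $N$ times its prior probability (Myerson, 1998).

**Proposition 2.** *There is an absolute constant $C$ such that the following holds for $r\geq 1$ and $n\ge C(f^2+\ln(2/c))$. For every joint prior on $(N,F)$ with $n\le N\le rn$ and $F\le f$, scaled bracket delegation has a symmetric equilibrium with failure probability at most $Cr^{3/2}c\sqrt f$.*

**Proof.** Given in Appendix A. ∎

The advantage does depend on misbehaving agents voting only for the bad alternative. A coalition that can commit to a random number of decoy ballots blurs every target. We return to Poisson $N$.

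**Proposition 3.** *Let $k=\lceil2/c\rceil$, $f>\max\{k,16\}$ and $n\ge f^2$. Suppose that $f-k$ misbehaving agents vote for the bad alternative, a uniformly random number $G\in\{0,\dots,k-1\}$ of them vote for the good one, and the others stay away. Then, under every blind rule, $\lambda=0$ is the only equilibrium, and the good alternative wins with probability at most $k/(f-k)$.*

**Proof.** Given in Appendix A. ∎

## 6 Conclusion

Uncertainty about the number of misbehaving voters lowers the threshold of conventional voting and uniform delegation from order $1/c^2$ to $1/c$. Blind delegation can restore the order $1/c^2$ in the best equilibrium, and it cannot go further. To get there, it must concentrate votes.

We do not know the optimal constant in Theorem 1(i), or whether the logarithm in Corollary 1 is needed. Unequal stakes and heterogeneous voting costs also remain open.

## A Proofs

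The letter $C$ denotes absolute constants that may change from line to line. Write $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. We use four elementary facts.

First, let $Z$ be Poisson with mean $\nu>0$ and let $u$ take values in $[0,1]$. Then
$$\frac{d}{d\nu}\mathbb E\,u(Z)=\mathbb E[u(Z+1)-u(Z)]=\frac{\operatorname{Cov}(u(Z),Z)}{\nu},\qquad \big|\mathbb E[u(Z+1)-u(Z)]\big|\le\frac1{2\sqrt\nu}.\tag{1}$$

Second, for every integer $M\ge1$,
$$\Pr\nolimits_\lambda[V<M]\le e\sqrt M\;\pi_{\max\{\lambda,M\}}(M-1).\tag{2}$$
Stirling's bound gives $\pi_M(M-1)=\pi_M(M)\ge1/(e\sqrt M)$, which settles $\lambda\le M$. The case $\lambda>M$ follows because $\Pr_\lambda[V<M]/\pi_\lambda(M-1)$ is nonincreasing in $\lambda$.

Third, for every blind rule and every prior,
$$\xi(\lambda)\le 16/n\qquad\text{if }\lambda>3n/4\text{ and }n\ge4(f+1).\tag{3}$$
A delegating agent can lose only if $V-D\le f+1$. Since $V-D$ has mean above $n/2$ and variance $n$, Chebyshev's inequality gives (3).

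Fourth, the good side's expected share of the total weight is $v/(v+x)$. By Markov's inequality,
$$W(v,x,d)\le\frac{2v}{v+x}\qquad\text{for }v+x\ge1.\tag{4}$$

**Lemma 1.** *Let $v+x=m\ge1$. If $v$ and $x$ share a bracket, then $|v-x|<b(m)$. Otherwise, $|v-x|>b(m)$.*

**Proof.** Brackets are intervals. So if $v$ and $m-v$ lie in one bracket, every more balanced pair with sum $m$ lies in it too. The values counted by $b(m)$ therefore form a block of consecutive integers, symmetric about $m/2$ and contained in one bracket. If $b(m)\ge1$, then $|2v-m|\le b(m)-1$ on the block and $|2v-m|\ge b(m)+1$ outside it. If $b(m)=0$, then $m$ is odd and $|2v-m|\ge1$. ∎

**Proof of Theorem 1.** We work with general boundaries and specialize at the end.

*Step 1: The outcome.* Define $W^\circ(0,0)=\frac12$ and, for $v+x\ge1$,
$$W^\circ(v,x)=\begin{cases}v/(v+x)&\text{if $v$ and $x$ share a bracket,}\\ g(v,x)&\text{otherwise.}\end{cases}$$
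If the brackets differ, Lemma 1 gives $W(v,x,d)=W^\circ(v,x)$ for all $d$. If they coincide and $1\le x\le f$, then $1\le v<2x$, so $|v-x|<\min\{b(m),f\}$. In this case the chosen voter is decisive whenever $d\ge f$. Hence $W=W^\circ$ for all $x\le f\le d$.

Let $\xi^\circ$ and $L^\circ$ be the gain and the failure probability computed from $W^\circ$. For $Z$ Poisson with mean $n/2$, we have
$$\eta:=\Pr[Z<2f]\le4^f\,\mathbb E\,2^{-Z}=4^fe^{-n/4}\le c/200.$$
For $\lambda\le n/2$, we have $\Pr[D<f]\le\eta$, and thus $|\xi-\xi^\circ|\le2\eta$ and $|L-L^\circ|\le\eta$.

*Step 2: The equilibrium.* If $V\ge2f$, then $V$ lies in a higher bracket than $F$ and the good alternative wins. So $\xi(n/2)\le\eta<c$. Let $\lambda^*$ be the largest $\lambda\in[0,n/2]$ with $\xi(\lambda)\ge c$, or $0$ if there is none. By continuity, $\lambda^*$ is an equilibrium and $\xi\le c$ on $[\lambda^*,n/2]$. Therefore
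$$\xi^\circ(\lambda)\le1.01c\qquad\text{for }\lambda\in[\lambda^*,n/2].\tag{5}$$

*Step 3: The jumps bound the loss.* The function $W^\circ(\cdot,x)$ is nondecreasing. Let $J_j(x)=W^\circ(M_j,x)-W^\circ(M_j-1,x)$ be its jump at $M_j$. We claim that, for $x\le f$,
$$1-W^\circ(v,x)\le\frac32\sum_{j:\,M_j\le2f}J_j(x)\,\mathbf 1\{v<M_j\}.\tag{6}$$
For $x=0$, this holds because $J_0(0)=\frac12$. For $x\in[M_k,M_{k+1})$, we have $M_{k+1}\le2f$ and
$$J_k(x)=\frac{M_k}{M_k+x},\qquad J_{k+1}(x)\ge\frac{x}{2M_k+x}\ge\frac23\cdot\frac{x}{M_k+x}.$$
If $v\ge M_{k+1}$, the left-hand side of (6) is $0$. If $M_k\le v<M_{k+1}$, it is at most $x/(M_k+x)\le\frac32J_{k+1}(x)$. If $v<M_k$, it equals $1\le J_k(x)+\frac32J_{k+1}(x)$. This proves (6).

*Step 4: Incentives bound the jumps.* Put $\bar J_j=\mathbb E J_j(F)$. Since all increments of $W^\circ(\cdot,x)$ are nonnegative, $\xi^\circ(\lambda)\ge\bar J_j\,\pi_\lambda(M_j-1)$ for every $\lambda$. If $M_j\le2f$, then $\max\{\lambda^*,M_j\}\in[\lambda^*,n/2]$. So (2) and (5) give
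$$\bar J_j\Pr\nolimits_{\lambda^*}[V<M_j]\le e\sqrt{M_j}\;\xi^\circ(\max\{\lambda^*,M_j\})\le1.01\,e\,c\sqrt{M_j}.$$
Taking expectations in (6), we obtain
$$L(\lambda^*)\le\frac c{200}+4.12\,c\sum_{j:\,M_j\le2f}\sqrt{M_j}.\tag{7}$$

For $M_j=2^j$, the sum is at most $\sqrt{2f}/(1-2^{-1/2})\le4.83\sqrt f$. This proves (i).

For (ii), let $z$ be the largest power of two with $z\le\kappa-1$, so that $z\ge\kappa/2$. Take as boundaries the powers of two up to $z$ and all positive multiples of $z$. Each bracket has at most $z$ elements. Hence $b(m)\le z$, and the rule has cap $\kappa$. The sum in (7) is at most
$$4.83\sqrt f+(2f/z)\sqrt{2f}\le4.83\sqrt f+5.66f^{3/2}/\kappa,$$
which proves (ii). ∎

For the lower bounds, we first limit how sharply a weighted majority can respond away from an even split.

**Lemma 2.** *Let $u_1,\dots,u_m\ge0$ have sum $m$, and put $Q=\sum_iu_i^2$. Let $X_1,\dots,X_m$ be independent Bernoulli variables with mean $p\in(0,1)$. Put $S=\sum_iu_iX_i$, $h(p)=\mathbb E\,g(S,m-S)$ and $\rho=|p-\frac12|$. Then*

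*(a) $h'(p)\le2\sqrt m$;*

*(b) $h'(p)\le Q\,m^{-3/2}\rho^{-2}$;*

*(c) $h'(p)\le C(1+\kappa/\sqrt m)/\rho$, if all $u_i\le\kappa$.*

**Proof.** As $h(1-p)=1-h(p)$, we may assume $p\le\frac12$. Put $q=p(1-p)$. Differentiation and the Cauchy–Schwarz inequality give
$$h'(p)=\frac1q\operatorname{Cov}\Big(g(S,m-S),\sum_iX_i\Big)\le\sqrt{m\,h(p)/q}.$$
Markov's inequality gives $h(p)\le\Pr[S\ge m/2]\le2p\le4q$, which proves (a). Moreover,
$$\mathbb E(S-pm)^4\le q\sum_iu_i^4+3q^2\sum_{i\ne j}u_i^2u_j^2\le qQ^2.$$
Hence $h(p)\le qQ^2/(\rho m)^4$, which proves (b).

For (c), put $\delta=1/(8\sqrt m)$. If $\rho\le2\delta$, use (a). If $\rho\ge\frac14$, use (b) with $Q\le\kappa m$. It remains to treat $2\delta<\rho<\frac14$.

The outcome is monotone in each $X_i$. So $h'$ is a nonnegative combination of the functions $\beta(y)=y^j(1-y)^{m-1-j}$, $0\le j<m$. On $[\frac18,\frac78]$ we have $(\ln\beta)''\ge-64m$. For $0\le t\le\delta$, it follows that
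$$\beta(p+t)+\beta(p-t)\ge2\sqrt{\beta(p+t)\beta(p-t)}\ge2e^{-1/2}\beta(p)\ge\beta(p).$$
Integrating over $t$ yields
$$\delta\,h'(p)\le h(p+\delta)-h(p-\delta).\tag{8}$$

We now use Bikelis's non-uniform Berry–Esseen inequality (see Chen and Shao, 2001). For independent centered variables $Y_i$ with total variance $\sigma^2>0$ and finite third moments, it states that
$$\Big|\Pr\Big[\sum_iY_i\le\sigma z\Big]-\Phi(z)\Big|\le\frac{C\sum_i\mathbb E|Y_i|^3}{\sigma^3(1+|z|^3)}\qquad\text{for all }z\in\mathbb R.$$
Here $\Phi$ is the standard normal distribution function. By taking left limits, the bound also holds for $\Pr[\sum_iY_i<\sigma z]$.

Apply it with success probability $y\in[p-\delta,p+\delta]$ and
$$Y_i=u_i(X_i-y),\qquad\sigma^2=Qy(1-y),\qquad z(y)=m(\tfrac12-y)/\sigma.$$
Since $\sum_i\mathbb E|Y_i|^3\le\kappa\sigma^2$ and $\frac12-y\ge\rho/2$, we get
$$|h(y)-\Phi(-z(y))|\le\frac{C\kappa}{\sigma z(y)}\le\frac{C\kappa}{m\rho}.$$
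Next, $|z'(y)/z(y)|=1/\big(4(\frac12-y)y(1-y)\big)\le C/\rho$, and $z\Phi'(z)$ is bounded. So the derivative of $\Phi(-z(y))$ is at most $C/\rho$ in absolute value. The right-hand side of (8) is therefore at most $C(\delta+\kappa/m)/\rho$. Dividing by $\delta$ proves (c). ∎

**Proof of Theorem 2.** Note that $f>16$. Draw $\theta$ uniformly from $[f/4,f/2]$, and let $F'$ be Poisson with mean $\theta$. Put $F=F'$ if $f/8\le F'\le f$, and $F=f$ otherwise. Call this prior $\mu^*$. Chebyshev's inequality gives $\Pr[F\ne F']\le16/f$. We claim that, under $\mu^*$,
$$\xi(\lambda)\le C_0/\Lambda\qquad\text{for all }\lambda\in[0,n],\tag{9}$$
where $C_0$ is an absolute constant. In all three cases $\Lambda\le f$, so errors of order $1/f$ do not matter.

*Step 1: Removing the delegators.* By (3) and continuity, it suffices to treat a fixed $\lambda_0\in(0,3n/4]$. Let $\overline W(v,x)=\mathbb E\,W(v,x,D)$, where $D$ has the fixed mean $n-\lambda_0\ge f^2/4$. Let $H(\lambda,\theta)$ be the expectation of $\overline W$ at independent Poisson arguments with means $\lambda$ and $\theta$.

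By (1), replacing $D+1$ with $D$ in the definition of $\xi(\lambda_0)$ changes it by at most $1/f$. Replacing $F$ with $F'$ changes it by at most $32/f$. Hence
$$\xi(\lambda_0)\le\frac{33}f+\frac4f\int_{f/4}^{f/2}\partial_\lambda H(\lambda_0,\theta)\,d\theta.$$

*Step 2: Separating turnout from composition.* Put $s=\lambda+\theta$ and $p=\lambda/s$. The number of voters is Poisson with mean $s$. Given this number and the weight vector, each weight belongs to a well-behaving voter independently with probability $p$. Thus
$$H(\lambda,\theta)=\sum_m\pi_s(m)h_m(p).$$
Here $h_0=\frac12$, and $h_m$ is an average of the functions in Lemma 2 with $u_i=mw_i/\sum_jw_j$. Concentration at most $\tau$ gives $\mathbb EQ\le\tau m$, and a cap gives $u_i\le\kappa$.

We have $\partial_\lambda s=\partial_\theta s$ and $\partial_\lambda p-\partial_\theta p=1/s$. At $\lambda=\lambda_0$, it follows that
$$\partial_\lambda H=\partial_\theta H+I(\theta),\qquad I(\theta)=\frac1s\sum_m\pi_s(m)h_m'(p).$$
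Since $0\le H\le1$, the term $\partial_\theta H$ integrates to at most $1$. So
$$\xi(\lambda_0)\le\frac{37}f+\frac4f\int_{f/4}^{f/2}I(\theta)\,d\theta.\tag{10}$$

*Step 3: Bounding the integral.* Put $s_0=\lambda_0+f/4$, so that $f/4\le s_0\le s\le2s_0$. Put $t=|\lambda_0-\theta|=2s\,|p-\frac12|$. Lemma 2(a) and Jensen's inequality give $I\le2/\sqrt{s_0}$. Thus $\int I\le\sqrt f$, which proves (9) in case (i).

The values $m<s/2$ have total probability at most $4/s$. By Lemma 2(a), they contribute at most $C/f$ to $I$. For the other values we use Lemma 2(b) or 2(c).

In case (ii), this gives
$$I\le\frac Cf+C\min\Big\{\frac1{\sqrt{s_0}},\ \frac{\tau\sqrt{s_0}}{t^2}\Big\}.$$
Splitting the integral at $t=\sqrt{\tau s_0}$ shows that $\int I\le C\sqrt\tau$.

In case (iii), it gives
$$I\le\frac Cf+C\Big(1+\frac\kappa{\sqrt f}\Big)\min\Big\{\frac1{\sqrt f},\ \frac1t\Big\}.$$
The interval of integration has length $f/4$, so $\int I\le C(1+\kappa/\sqrt f)\ln f$. In both cases, (10) yields (9).

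*Step 4: Equilibria.* Set $a=1/(2C_0)$. If $ac\Lambda\ge1$, then $\xi\le c/2$ everywhere. Since $F\ge1$ surely, $\mu^*$ shuts down the rule.

Otherwise, draw $F$ from $\mu^*$ with probability $q=ac\Lambda$, and put $F=0$ with probability $1-q$. When $F=0$, a ballot matters only if $V=0$. Hence $\xi(\lambda)\le c/2+e^{-\lambda}/2$, and every equilibrium satisfies $\lambda\le\ln(1/c)\le f/32$. Under $\mu^*$ we have $F\ge f/8$, so (4) bounds the winning probability by $16\lambda/f\le\frac12$. Therefore $L(\lambda)\ge q/2$. ∎

**Proof of Corollary 1.** Let $f\le\varepsilon f_\kappa$. If $f_\kappa=1/c$, conventional voting has risk at most $6cf\le6\varepsilon$ by Proposition 1(ii), proved below. Otherwise $\kappa\ge2$, and Theorem 1(ii) gives risk at most $20\varepsilon^{1/2}+24\varepsilon^{3/2}$.

Now let $f\ge Cf_\kappa\ln(2/c)$ with $C$ large, so that Theorem 2 applies. If $f\ge(ac)^{-2}$, use its part (i). Otherwise, $\ln f\le C'\ln(2/c)$ for a constant $C'$ that depends only on $a$. Also $f_\kappa<c^{-2}$, which implies $f_\kappa\ge(\kappa/c)^{2/3}$. Hence $c\min\{f,f^{3/2}/\kappa\}\ge C\ln(2/c)$, and part (iii) gives a shutdown once $C\ge C'/a$. ∎

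**Proof of Proposition 1.** Under conventional voting,
$$\xi(\lambda)=\tfrac12\Pr[F=V]+\tfrac12\Pr[F=V+1].$$
For the uniform prior this is at most $1/f<c$, which proves (i) for this rule.

For (ii), take any prior and choose $\lambda^*$ as in the proof of Theorem 1. Then $-L'=\xi\le c$ on $[\lambda^*,n/2]$. Put $\lambda_1=\max\{\lambda^*,f+1\}$ and $\Delta_M=\mathbb E[g(M,F)-g(M-1,F)]$. By (2),
$$L(\lambda_1)=\sum_{M=1}^{f+1}\Delta_M\Pr\nolimits_{\lambda_1}[V<M]\le e\sqrt{f+1}\,\xi(\lambda_1)\le e\sqrt{f+1}\,c.$$
Since $L(\lambda^*)\le L(\lambda_1)+c(f+1)$, the bound follows.

Now consider uniform delegation with $x\le f$. If $v=x$, then $W(v,x,d)=\frac12$ by symmetry. Otherwise, each delegated vote goes to the larger side with probability at least $\frac12+\frac1{4f+2}$. Hoeffding's inequality gives
$$|W(v,x,d)-g(v,x)|\le\exp\big(-d/(2(2f+1)^2)\big).$$
As $n\to\infty$, both $\xi$ and $L$ therefore differ from their conventional counterparts by $o(1)$, uniformly over priors and $\lambda\le3n/4$. Together with (3), this proves (i). For (ii), choose $\lambda^*$ for uniform delegation. The conventional gain is at most $c+o(1)$ on $[\lambda^*,n/2]$, so the preceding calculation applies with $c+o(1)$ in place of $c$. ∎

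**Proof of Proposition 2.** We adapt the proof of Theorem 1. Let $\alpha$ be the voting probability. An agent takes expectations by $\widetilde{\mathbb E}[Y]=\mathbb E[NY]/\mathbb E[N]$. Given $(N,F)$, the number $X$ of other well-behaving voters is binomial with parameters $N-1$ and $\alpha$.

No action affects $T=N+F$. For each $T$, the boundaries start at $1$ and consecutive ones have ratio at most $2$. Thus Steps 1 and 3 apply in each state. For $\alpha\le\frac12$, the role of $\eta$ is played by the bound $4^f(3/4)^{n-1}\le c/200$. As in Step 2, we obtain an equilibrium $\alpha^*$ such that $\xi^\circ\le1.01c$ on $[\alpha^*,\frac12]$.

For each $k$ with $2^{-k}n\le2f$, put
$$M^{(k)}=\lceil2^{-k}T\rceil,\qquad\alpha_k=2^{-k}(1+f/n)\le\tfrac12,$$
and let $A_k$ be the event $\frac12<2^{-k}T\le2f$. The boundaries up to $2f$ are exactly those $M^{(k)}$ for which $A_k$ holds. Fix a state in $A_k$ and write $M=M^{(k)}$. Since $n\ge2f^2$, we have $M-1<\alpha_kN\le M+1$. We claim that
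$$\Pr\nolimits_\alpha[X<M]\le C\sqrt M\,\Pr\nolimits_{\max\{\alpha,\alpha_k\}}[X=M-1]\qquad\text{for }\alpha\le\tfrac12.\tag{11}$$

For $\alpha\ge\alpha_k$ and $1\le i\le M-1$, we have $i\le\alpha N$, and so
$$\frac{\Pr_\alpha[X=i-1]}{\Pr_\alpha[X=i]}=\frac{i(1-\alpha)}{(N-i)\alpha}\le\frac{i}{M-1}.$$
The right-hand side is the corresponding ratio for a Poisson variable with mean $M-1$. Hence
$$\frac{\Pr_\alpha[X<M]}{\Pr_\alpha[X=M-1]}\le\frac1{\pi_{M-1}(M-1)}\le e\sqrt M.$$
This proves (11) for $\alpha\ge\alpha_k$.

For $\alpha<\alpha_k$, it now suffices to bound $\Pr_{\alpha_k}[X<M]$ below by a positive absolute constant. At $\alpha_k$, the mean of $X$ lies in $[M-\frac32,M+1]$ and its variance is at least half its mean. So the Berry–Esseen inequality gives such a bound for large $M$. For bounded $M$, we use $\Pr_{\alpha_k}[X=0]\ge4^{-M-1}$. This proves (11).

On $A_k$ we have $M^{(k)}\le4r2^{-k}n$. Let $J^{(k)}$ be the jump of $W^\circ(\cdot,F)$ at $M^{(k)}$. Because $\alpha_k$ does not depend on the state, (11) gives
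$$\widetilde{\mathbb E}\big[\mathbf 1_{A_k}J^{(k)}\Pr\nolimits_{\alpha^*}[X<M^{(k)}]\big]\le C\sqrt{r2^{-k}n}\;\xi^\circ(\max\{\alpha^*,\alpha_k\})\le Cc\sqrt{r2^{-k}n}.$$
Summing over $k$ and using (6), we get $\widetilde{\mathbb E}[1-W^\circ(X,F)]\le Cc\sqrt{rf}$. Finally, total well-behaving turnout stochastically dominates $X$ in each state, and $\mathbb E[Y]\le r\widetilde{\mathbb E}[Y]$ for $Y\ge0$. The failure probability is thus at most $Cr^{3/2}c\sqrt f+c/200$. ∎

**Proof of Proposition 3.** The gain from voting is
$$\mathbb E\big[W(V+G+1,f-k,D)-W(V+G,f-k,D+1)\big].$$
For $\lambda>3n/4$, the argument for (3) bounds it by $16/n<1/f<c$. For $\lambda\le3n/4$, replacing $D+1$ with $D$ changes it by at most $1/f$, by (1). The average over $G$ then telescopes to at most $1/k$. As $1/k+1/f<c$, the only equilibrium is $\lambda=0$. By (4), the good alternative then wins with probability at most $2\,\mathbb EG/(f-k)\le k/(f-k)$. ∎
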